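# Weak fields and almost sure convergence of Gibbs measures in the Hopfield model at small load

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model with $\lceil\alpha N\rceil$ Bernoulli patterns, at fixed $\beta>1$ and sufficiently small $\alpha>0$, conditioned on a small ball around one pattern. Bovier and Gayrard showed that these Gibbs measures converge in law but not almost surely, and suggested that no field of vanishing strength could change this. We show that suitable disorder-dependent fields do change it, and we determine how weak they can be. For volume-dependent fields the critical strength is $c_*\sqrt{\ln\ln N/N}$, with $c_*$ explicit. Above it, any non-degenerate product measure can be made the almost sure limit. Below it, every local magnetization keeps oscillating between $-1$ and $1$. For a single field $(h_i)$ used in all volumes the critical order is $\sqrt{\ln\ln i/i}$. For non-anticipating fields and non-degenerate limits it is $\ln\ln i/\sqrt i$.

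## 1. Introduction

The usual way to select a phase of a mean field model is to apply a small field. With disorder, the finite volume states may depend chaotically on the volume, and this led to the theory of metastates [AW, NS, K]. In examples with finitely many order parameters, a small field can still restore almost sure convergence [BEN].

The Hopfield model with extensively many patterns was put forward by Bovier and Gayrard [BG] as a case where this remedy fails. In a region where the replica symmetric solution of [AGS] is valid (see also [T1]), they proved that the measure conditioned on one pattern converges in law, while all product measures occur as its limit points. They also argued, without proof, that fields of vanishing strength cannot improve the convergence ([BG], Section 2 and the end of Section 5). Later work enlarged the replica symmetric region and computed fluctuations [T2, T3], and the free energy is now known for all parameters [ABC]. As far as we know, the question of weak fields has not been treated since. We answer it here at small load, by constructions and lower bounds of matching order.

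Let $\xi_i^\mu$, $i,\mu\in\mathbb N$, be independent symmetric signs on $(\Omega,\mathcal F,\mathbb P)$. Put $M=M(N)=\lceil\alpha N\rceil$, $\xi_i=(\xi_i^\mu)_{\mu\le M}$ and $m_N(\sigma)=N^{-1}\sum_{i\le N}\xi_i\sigma_i$. We write $|\cdot|$ for the Euclidean norm, $e^\mu$ for the coordinate vectors, and $m^*$ for the positive solution of $m^*=\tanh\beta m^*$. The Gibbs measure in the field $h$ and its conditioned version are
$$
\bar\mu_N^h(\sigma)\propto\exp\Big(\frac{\beta N}2|m_N(\sigma)|^2+\beta\sum_{i\le N}h_i\sigma_i\Big),\qquad
\mu_N^h=\bar\mu_N^h\big(\,\cdot\,\big|\ |m_N-m^*e^1|\le\rho\big).
$$
Convergence means convergence of all finite dimensional marginals.

**General assumption.** Throughout, $\beta>1$ is fixed, $\rho>0$ is small enough depending on $\beta$, and $\alpha>0$ is small enough depending on $\beta$ and $\rho$.

With $g$ a standard Gaussian variable, the replica symmetric equations read
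$$
m=E\tanh\beta(m+\sqrt{\alpha r}g),\qquad q=E\tanh^2\beta(m+\sqrt{\alpha r}g),\qquad r=\frac q{(1-\chi)^2},\qquad \chi=\beta(1-q).
$$
They have exactly one solution with $(m,\alpha r)$ near $(m^*,0)$, see Section 6. Set
$$
\psi=\beta^2E\cosh^{-4}\beta(m+\sqrt{\alpha r}g),\qquad \Lambda=1-\frac{\alpha\psi}{(1-\chi)^2},\qquad
c_*=\frac{\sqrt{\pi q\Lambda}}{\beta(1-q)}.
$$
The inequality $\Lambda>0$ is the de Almeida–Thouless condition. It holds under our assumption.

A *target* is a random sequence $u\in\mathbb R^{\mathbb N}$. We denote by $\Pi_u$ the product measure with means $\tanh\beta u_j$, and we put $\ell_N=\ln\ln(N\vee16)$.

**Theorem 1.1.**

*(i) Let $c>c_*$. For every target $u$ there are random fields $h^N\in\mathbb R^N$ with $\|h^N\|_\infty\le c\sqrt{\ell_N/N}$ such that $\mu_N^{h^N}\to\Pi_u$ almost surely.*

*(ii) Almost surely, every sequence of fields with $\limsup_N\|h^N\|_\infty\sqrt{N/\ell_N}<c_*$ satisfies*
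$$
\liminf_N\mu_N^{h^N}(\sigma_j)=-1,\qquad\limsup_N\mu_N^{h^N}(\sigma_j)=1\qquad\text{for all }j.\tag{1.1}
$$

In (ii) the fields may be chosen with full knowledge of the disorder. Using the same field in all volumes costs at most a constant factor.

**Theorem 1.2.**

*(i) There is a constant $K$ such that for every target $u$ there is a random field $(h_i)_{i\in\mathbb N}$ with $|h_i|\le K\sqrt{\ell_i/i}$ and $\mu_N^h\to\Pi_u$ almost surely. The field can be taken to vanish on any given finite set.*

*(ii) Almost surely, (1.1) holds for every field with $\limsup_i|h_i|\sqrt{i/\ell_i}<c_*/2$.*

Let $\mathcal F_N=\sigma(\xi_i^\mu:i\le N,\ \mu\le M(N))$. Call a sequence *adapted* if its $i$-th term is $\mathcal F_i$-measurable. For adapted fields the threshold is higher.

**Theorem 1.3.**

*(i) Let $K_i\to\infty$ be positive numbers. For every adapted target $u$ there is an adapted field with $|h_i|\le K_i\ell_i/\sqrt i$ and $\mu_N^h\to\Pi_u$ almost surely.*

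*(ii) Let $h$ be adapted, with $|h_i|\le K\ell_i/\sqrt i$ for a constant $K$. Then almost surely none of the sequences $\mu_N^h(\sigma_j)$ has a limit in $(-1,1)$.*

The conditioning can also be dispensed with.

**Corollary 1.4.** *There is a constant $K$ such that for every target $u$ there is a random field with $|h_i|\le K\sqrt{\ln(i+1)/i}$ and $\bar\mu_N^h\to\Pi_u$ almost surely.*

We do not treat $c=c_*$, and we do not identify the best constant in Theorem 1.2.

Section 2 explains the mechanism and fixes conventions. Section 3 reduces the model to a log-concave measure, using the local convexity discovered in [BG1]. Section 4 proves the main tool, a linear response estimate that holds for all fields of moderate Euclidean norm simultaneously. Section 5 contains the proofs of the theorems. They use the values of some thermodynamic quantities, which are computed in Section 6 by the cavity method.

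## 2. Fields of vanishing strength

We begin with a heuristic picture, which is not used in the proofs. The spin $j$ feels an effective field that fluctuates with $N$ and makes excursions of size $\sqrt{\ell_N}$. It is coupled to $N$ other spins with strength about $N^{-1/2}$ each. A field of strength $\lambda$ whose signs follow these couplings therefore shifts the effective field by about $\lambda\sqrt N$. Different spins have nearly orthogonal coupling vectors, so many of them can be steered at once. This suggests the scale in Theorem 1.1.

The effective field also makes rare moves of order one while the volume grows by only $N/\ell_N$. An adapted field has to answer such a move using these few new sites, which requires strength $\ell_N/\sqrt N$. A field that knows the future patterns can prepare the answer on the old sites.

The difficulty is that the field is correlated with $\xi_j$, whereas the cavity method rests on $\xi_j$ being independent of the rest of the system. Section 4 deals with this.

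**Conventions.** The constants $C,c>0$ may depend on $\beta,\rho,\alpha$. An event is *overwhelming* if its probability is at least $1-e^{-N^c}$ for large $N$. We write $A\approx B$ if $|A-B|\le N^{-c}$ is overwhelming. Constants are uniform in the deterministic indices, sets and matrices involved. Hence up to $\exp(\ln^CN)$ such relations hold simultaneously, and almost surely for all large $N$. Operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{HS}$.

We use the following standard facts [L, V, RV, BGL], in which $\eta$ is a vector of independent symmetric signs.

* *Talagrand's inequality.* If $F$ is convex and $L$-Lipschitz, then $\mathbb P(|F(\eta)-\operatorname{med}F|>s)\le4e^{-s^2/16L^2}$.
* *Hanson–Wright.* If $\|A\|\le c$, then $\mathbb Ee^{(\eta,A\eta)-\operatorname{tr}A}\le e^{C\|A\|_{HS}^2}$.
* *Berry–Esseen.* The distribution function of $(a,\eta)/|a|$ is within $C\|a\|_\infty/|a|$ of the Gaussian one, and $\mathbb E|(a,\eta)|=\sqrt{2/\pi}\,|a|+O(\|a\|_\infty)$.
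* If $\nu\propto e^{-V}$ on $\mathbb R^n$ and $\nabla^2V\ge\epsilon$, then
$$
\operatorname{Var}_\nu f\le\frac{\nu(|\nabla f|^2)}\epsilon,\qquad \ln\nu(e^{f-\nu f})\le\frac{\|f\|^2_{\rm Lip}}{2\epsilon},\qquad \nu(|w-w_0|^2)\le\frac{2n}\epsilon+\frac{|\nabla V(w_0)|^2}{\epsilon^2}.\tag{2.1}
$$
The last bound follows from $\nu\big((w-w_0,\nabla V)\big)=n$.

**Lemma 2.1.** *Let $F$ be a function of at most $N\ln N$ independent variables, with $|F|\le N^C$, and let $\mathcal G$ be overwhelming. Suppose that $F$ differs by at most $N^{-c}$ at any two points of $\mathcal G$ that differ in at most $N^{3/4}$ variables. Then $F\approx\mathbb EF$.*

**Proof.** The sets $\mathcal G\cap\{F\le\operatorname{med}F\}$ and $\mathcal G\cap\{F\ge\operatorname{med}F\}$ have probability at least $1/3$. By the bounded difference inequality, their Hamming neighbourhoods of radius $N^{3/4}$ are overwhelming. Hence $F\approx\operatorname{med}F$, and this relation can be integrated. ◇

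## 3. Properties of the Hubbard–Stratonovich measures

Let $I\subset\{1,\dots,N\}$ with $|I|\le2\ln N$, and let $J$ be its complement. Put $\theta_i=\sqrt{\beta/N}\,\xi_i$ and $x^*=\sqrt{\beta N}\,m^*e^1$. The *cavity measure* $\langle\cdot\rangle$ on $\{-1,1\}^J\times\mathbb R^M$ has density proportional to
$$
\exp\Big(-\frac{|x|^2}2+\sum_{i\in J}\sigma_i(\theta_i,x)\Big)\,\mathbf 1\{|x-x^*|\le2\rho\sqrt{\beta N}\}.\tag{3.1}
$$
It does not depend on $(\xi_j)_{j\in I}$. We adjoin the variables $y_i=\sqrt\alpha\,\sigma_i+g_i$, $i\in J$, with independent standard Gaussians $g_i$, and set $w=(x,y)$. A field on the spins then becomes a linear tilt of $w$:
$$
\big\langle e^{(\theta,x)+\beta(h,\sigma)}\big\rangle=e^{-\beta^2|h|^2/2\alpha}\,\big\langle e^{(\theta,x)+\beta(h,y)/\sqrt\alpha}\big\rangle.\tag{3.2}
$$

Call a smooth potential $V$ *regular* if, with constants independent of $N$,
$$
\epsilon\le\nabla^2V\le C,\qquad\|\nabla^2V(w)-\nabla^2V(w')\|_{HS}\le C|w-w'|.
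$$
Fix a smooth convex function $p$ with $p=0$ on $[0,9\rho^2]$ and $p'=2\beta$ on $[16\rho^2,\infty)$. Define
$$
\phi_i=(\theta_i,x)+\sqrt\alpha\,y_i,\qquad d^2=\frac{|x-x^*|^2+\alpha|y|^2}{\beta N},\qquad V(w)=\frac{|w|^2}2-\sum_{i\in J}\ln\cosh\phi_i+\beta Np(d^2),
$$
and let $\nu\propto e^{-V}$.

**Lemma 3.1.** *On an overwhelming event $\mathcal G$, depending only on $(\xi_i)_{i\in J}$, the following hold.*

*(i) $V$ is regular, and $\|\sum_{i\in J}\theta_i\theta_i^T\|\le2\beta$.*

*(ii) $\langle d^2\rangle\le C(\beta)\alpha$ and $\langle\mathbf 1_{d>\rho/2}\rangle\le e^{-cN}$.*

*(iii) For $|t|\le N^{1/4}$, the functions $\ln\langle e^{(t,w)}\rangle$ and $\ln\nu(e^{(t,w)})$, and their first two derivatives, differ by at most $e^{-cN}$.*

*(iv) If $I=\emptyset$, the law of $\sigma$ is within $e^{-cN}$ of $\mu_N^0$ in total variation.*

**Proof.** (i) Since $\beta\cosh^{-2}(\beta m^*)<1$, there are $\epsilon>0$ and $0<\delta<\beta m^*$, depending only on $\beta$, with $\beta\cosh^{-2}(\beta m^*-\delta)\le1-4\epsilon$. Put $\delta'=64\beta^2\rho^2/\delta^2$. Let $\mathcal G$ be the event
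$$
\Big\|\frac1N\sum_{i\in J}\xi_i\xi_i^T-1\Big\|\le C_0\sqrt\alpha,\qquad\Big\|\sum_{i\in S}\theta_i\theta_i^T\Big\|\le\epsilon\quad\text{for all }S\subset J\text{ with }|S|\le\delta'N,
$$
where $C_0$ is a numerical constant. We may assume $C_0\sqrt\alpha\le\epsilon$ and $\alpha\le\epsilon$. The first bound is the usual sample covariance estimate [V]. For the second, an $|S|\times M$ sign matrix has norm at most $C_0(\sqrt{|S|}+\sqrt M+s)$ with probability at least $1-2e^{-s^2}$. A union bound over $S$ gives $C(\beta)(\delta'\ln(e/\delta')+\alpha)\le\epsilon$. So $\mathcal G$ is overwhelming.

On $\mathcal G$ we have $\sum_i(\phi_i-\beta m^*\xi_i^1)^2\le4\beta^2Nd^2$. If $d\le4\rho$, at most $\delta'N$ of these terms exceed $\delta^2$. Hence $\sum_i\cosh^{-2}(\phi_i)\theta_i\theta_i^T\le1-2\epsilon$, and for any $w'=(x',y')$,
$$
\sum_i\cosh^{-2}(\phi_i)\big((\theta_i,x')+\sqrt\alpha y_i'\big)^2\le\big(\sqrt{1-2\epsilon}\,|x'|+\sqrt\alpha\,|y'|\big)^2\le(1-\epsilon)|w'|^2.
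$$
If $d\ge4\rho$, the left side is at most $4\beta|x'|^2+2\alpha|y'|^2$, while the convex penalty contributes at least $4\beta|x'|^2$. Thus $\nabla^2V\ge\epsilon$ everywhere.

The Hessian of the sum in $V$ is $B^T\operatorname{diag}(\cosh^{-2}\phi_i)B$, where $\phi=Bw$ and $\|B\|\le C$. It is bounded in operator norm and Lipschitz in Hilbert–Schmidt norm. The Hessian of the penalty is $2p'(d^2)\operatorname{diag}(1,\alpha)+4p''(d^2)\zeta\zeta^T$, with $\zeta=(x-x^*,\alpha y)/\sqrt{\beta N}$. It has the same two properties, because $p''$ has compact support, $|\zeta|\le d$, the functions $d$ and $\zeta$ are $N^{-1/2}$-Lipschitz, and the dimension is at most $2N$.

(ii), (iii) On $\mathcal G$ we have $|\nabla_xV(x^*,y)|\le C(\beta)\sqrt\alpha(\sqrt N+|y|)$ and $|\nabla_yV(x^*,0)|\le\sqrt{\alpha N}$. The last bound in (2.1) gives $\nu(|y|^2)\le C(\beta)N$. Applied conditionally on $y$, it then gives $\nu(d^2)\le C(\beta)\alpha$. By concentration, $\nu(d>\rho/2)\le e^{-cN}$.

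On the set $\{|x-x^*|\le2\rho\sqrt{\beta N},\ d\le3\rho\}$, the measure $\nu$ and the law of $w$ have proportional densities. Both give this set mass at least $1-e^{-cN}$; for the law of $w$, use that $|y|\le2\sqrt N$ with such probability. So the two measures are exponentially close in total variation, and (ii) follows. Under both, $(1+|w|^4)e^{2(t,w)}$ has mean at most $e^{o(N)}$, and $e^{(t,w)}$ has mean at least $e^{-o(N)}$. The Cauchy–Schwarz inequality gives (iii).

(iv) Let $\mathcal Q$ be the measure (3.1) without the indicator, and $z=x/\sqrt{\beta N}$. Given $\sigma$, the vector $z$ is Gaussian with mean $m_N(\sigma)$ and covariance $1/\beta N$. Let $E_0$ be the event $|m_N-m^*e^1|\le\rho$. Let $E_1$ and $E_2$ be the events that $|z-m^*e^1|$ is at most $\rho/2$ and $2\rho$, respectively.

The Gaussian tail bound gives $\mathcal Q(E_0\setminus E_2)\le e^{-cN}\mathcal Q(E_0)$, and (ii) gives $\mathcal Q(E_2\setminus E_1)\le e^{-cN}\mathcal Q(E_2)$. If $\sigma\notin E_0$, translate the ball $E_1$ by $\rho/2$ in the direction of $m_N(\sigma)-m^*e^1$. It stays inside $E_2$, and $|z-m_N(\sigma)|^2$ decreases by at least $\rho^2/4$. Hence $\mathcal Q(E_1\setminus E_0)\le e^{-cN}\mathcal Q(E_2)$. So $E_0$ and $E_2$ agree up to exponentially small relative mass. ◇

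## 4. A uniform linear response inequality

In this section $V$ is any regular potential on $\mathbb R^n$, with $M\le n\le2N$. Put
$$
\Psi(t)=\ln\nu(e^{(t,w)}),\qquad\nu_t=e^{(t,w)-\Psi(t)}\nu,\qquad b(t)=\nabla\Psi(t),\qquad G(t)=\nabla^2\Psi(t),
$$
and write $b=b(0)$, $G=G(0)$.

**Lemma 4.1.** *We have $\|G(t)\|\le1/\epsilon$ and $\|G(t)-G(t')\|_{HS}\le C|t-t'|$. If $V'$ is also regular, the means of the two measures differ by at most $\epsilon^{-1}\sup|\nabla V-\nabla V'|$.*

**Proof.** The first bound is the Poincaré inequality in (2.1). The derivative of $\operatorname{tr}(AG(t))$ in a unit direction $e$ is the $\nu_t$-covariance of $(e,w)$ and $(w-b(t),A(w-b(t)))$. Their variances are at most $1/\epsilon$ and $4\|A\|_{HS}^2/\epsilon^2$, which gives the second bound. For the third, interpolate linearly between $V$ and $V'$, and bound the covariance of $(e,w)$ and $V'-V$ in the same way. ◇

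**Theorem 4.2.** *Let the first $M$ coordinates of $\theta\in\mathbb R^n$ be independent and uniform on $\pm\sqrt{\beta/N}$, and let the others vanish. For large $N$, with probability at least $1-Ce^{-N^{1/10}}$,*
$$
|(\theta,b(t)-b-Gt)|\le CN^{-1/5}|t|\qquad\text{for all }|t|\le N^{1/20},\tag{4.1}
$$
$$
|b(\lambda\theta)-b-\lambda G\theta|\le CN^{-1/5}\quad\text{for all }|\lambda|\le2,\qquad|G(\pm\theta)\theta-G\theta|\le CN^{-1/10}.\tag{4.2}
$$

The point is that $t$ may depend on $\theta$ in (4.1). The first step of the proof is the Helffer–Sjöstrand representation [HS], with coupling estimates of the kind used in [MG]. See [F] for another bounded kernel with property (4.3).

**Proof.** Let $dW_s=-\nabla V(W_s)ds+\sqrt2\,dB_s$ with $W_0=w$, and let $P_s$ be the associated semigroup. The Jacobian $Z_s=\partial W_s/\partial w$ solves $\dot Z_s=-\nabla^2V(W_s)Z_s$, so $\|Z_s\|\le e^{-\epsilon s}$. Two solutions driven by the same noise satisfy $|W_s-W_s'|\le|w-w'|$. Duhamel's formula then gives $\|Z_s-Z_s'\|_{HS}\le Cse^{-\epsilon s}|w-w'|$. Therefore $\tau(w)=\int_0^\infty EZ_s\,ds$ satisfies
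$$
\|\tau(w)\|\le1/\epsilon,\qquad\|\tau(w)-\tau(w')\|_{HS}\le C|w-w'|.
$$
The identity $\operatorname{Cov}_\nu(f_1,f)=\int_0^\infty\nu\big((\nabla P_sf_1,\nabla f)\big)ds$, with $f_1$ linear, reads
$$
\nu((w-b)f)=\nu(\tau\nabla f).\tag{4.3}
$$
Taking $f$ linear gives $\nu(\tau)=G$. Taking $f=e^{(t,w)}$ gives
$$
b(t)-b-Gt=\nu_t(\tau-G)\,t.\tag{4.4}
$$

Let $T$ be $\tau-G$ or its transpose, and put $Q(w,w')=\sqrt N\,(T(w)\theta,T(w')\theta)$. This is a quadratic form in the signs of $\theta$. Its matrix $A(w,w')$ satisfies $\|A\|\le CN^{-1/2}$ and $\|A\|_{HS}\le C$. By Hanson–Wright, $\mathbb Ee^Q\le Ce^{\operatorname{tr}A}$.

For fixed $w'$, the function $w\mapsto\operatorname{tr}A(w,w')$ has $\nu$-mean zero. Its Lipschitz constant is at most $CN^{-1/2}\|T(w')\|_{HS}\le C$. By (2.1), $\mathbb E\,\nu^{\otimes2}(e^Q)\le C$. Hence $\ln\nu^{\otimes2}(e^Q)\le N^{1/10}$ with the stated probability. This event does not involve $t$.

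The relative entropy of $\nu_t$ with respect to $\nu$ is $\int_0^1s\,(t,G(st)t)\,ds\le|t|^2/2\epsilon$. On the above event, the entropy inequality gives, for all $|t|\le N^{1/20}$,
$$
\sqrt N\,|\nu_t(T)\theta|^2=\nu_t^{\otimes2}(Q)\le|t|^2/\epsilon+N^{1/10}\le CN^{1/10}.
$$
Together with (4.4), the two choices of $T$ give (4.1) and the first part of (4.2). By Lemma 4.1, the function $\lambda\mapsto b(\lambda\theta)-b-\lambda G\theta$ has a Lipschitz derivative. A difference quotient with step $N^{-1/10}$ gives the last bound. ◇

By Lemma 3.1(iii), the results of this section apply to the cavity measures, up to errors $e^{-cN}$.

## 5. The convergence of the tilted Gibbs measures

For a cavity measure, define
$$
\frac{\langle x\rangle}{\sqrt{\beta N}}=\bar m\,e^1+v\quad(v\perp e^1),\qquad s_i=\langle\sigma_i\rangle,\qquad\chi_i=\beta(1-s_i^2),\qquad\gamma_i=\langle\sigma_ix\rangle-s_i\langle x\rangle.
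$$
We write $v_N$ when the volume varies, and extend this vector by zeros. The next proposition is proved in Section 6.

**Proposition 5.1.** *Let $|I|\le\ln N$, $i\in J$, $S\subset J$ and $\mu,M'\le M$. Let $D$ be a diagonal matrix with $\|D\|\le1$. All these data are deterministic. Then:*

*(i) $\bar m\approx m$, $\ \|v\|_\infty\approx0$, and $\sum_{\mu\le M'}v_\mu^2\approx rM'/N$.*

*(ii) For $N\le N'\le2N$, $(v_N,v_{N'})\approx\alpha r\,\varrho(N/N')$. The function $\varrho\in C^2[\frac12,1]$ does not depend on $I$, and $\varrho(1)=1$.*

*(iii) $N^{-1}\sum_{i\in S}\chi_i\approx\chi|S|/N$ and $N^{-1}\sum_{i\in S}\xi_i^\mu s_i\approx\delta_{\mu1}m|S|/N$.*

*(iv) $\|\gamma_i\|_\infty\approx0$, $\ \sqrt\beta\,|\gamma_i|\approx\dfrac{\chi_i}{1-\chi}\sqrt{\dfrac\alpha\Lambda}$, and $(D\theta_i,\gamma_i)\approx\dfrac{\chi_i}{1-\chi}\dfrac{\operatorname{tr}D}N$.*

### The effective fields

From now on $I=\{1,\dots,k\}$ with $k\le\ln N$. For $j\in I$ and $i\in J$ put $A_{ji}=(\theta_j,\gamma_i)$, and let
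$$
H_j=\xi_j^1\bar m+(\xi_j,v)+h_j+\sum_{i\in J}A_{ji}h_i.\tag{5.1}
$$

**Proposition 5.2.** *With overwhelming probability, for all $h\in\mathbb R^N$ with $|h|\le N^{1/30}$ and all $\sigma_I$,*
$$
\mu_N^h(\sigma_I)=(1+O(N^{-c}))\prod_{j\in I}\frac{e^{\beta\sigma_jH_j}}{2\cosh\beta H_j}.
$$

**Proof.** Take the measure (3.1) with no site removed, and tilt it by $e^{\beta(h,\sigma)}$. By (3.2), the probability of $\sigma_I$ is proportional to $\exp\big(\beta\sum_{j\in I}h_j\sigma_j+\Psi(t+\theta)-\Psi(t)\big)$. Here $\Psi$ belongs to the cavity measure, $t=(0,\beta h_J/\sqrt\alpha)$ and $\theta=(\sum_{j\in I}\sigma_j\theta_j,0)$.

Apply (4.1) to each $\theta_j$ and integrate along the segment from $t$ to $t+\theta$. Uniformly in $h$ and $\sigma_I$,
$$
\Psi(t+\theta)-\Psi(t)=(\theta,b)+(\theta,Gt)+\tfrac12(\theta,G\theta)+O(kN^{-3/20}).
$$
The covariance of $x$ and $y_i$ is $\sqrt\alpha\gamma_i$, so the first two terms sum to $\beta\sum_j\sigma_j(H_j-h_j)$. In the third term, the diagonal part does not depend on $\sigma_I$, and $(\theta_j,G\theta_{j'})\approx0$ for $j\ne j'$ by Hoeffding's inequality.

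Lemma 3.1(iv) transfers the formula to $\mu_N^h$. Indeed $\|h\|_1=o(N)$, and the product is at least $e^{-C\sqrt N\ln N}$. ◇

Define $X_j^h(N)=\beta^{-1}\operatorname{artanh}\mu_N^h(\sigma_j)$ and $X_j(N)=X^0_j(N)$, with the value $0$ in the finitely many volumes where this is undefined. Note that $X_j(N)$ is $\mathcal F_N$-measurable. Almost surely, for large $N$, all $j\le k\le\ln N$ and all $|h|\le N^{1/30}$, we have $X_j^h(N)=H_j+O(N^{-c})$. Hence
$$
X_j^h(N)=X_j(N)+h_j+\sum_{i\in J}A_{ji}h_i+O(N^{-c}).\tag{5.2}
$$
All fields considered below eventually satisfy the bound on $|h|$. For them, convergence to $\Pi_u$ is equivalent to $X_j^h(N)\to u_j$ for every $j$.

Put
$$
\kappa=\frac\chi{1-\chi}\sqrt{\frac{2\alpha}{\pi\Lambda}},\qquad\text{so that}\qquad c_*\kappa=\sqrt{2\alpha r}.
$$

**Lemma 5.3.** *For each $\delta>0$, the bounds $\max_{j,i}|A_{ji}|\le N^{-1/2+\delta}$ and $\sum_iA_{ji}^2\le C$ are overwhelming. For fixed $k$, simultaneously for all unit vectors $e\in\mathbb R^k$ and all intervals $S\subset J$,*
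$$
N^{-1/2}\sum_{i\in S}\Big|\sum_{j\le k}e_jA_{ji}\Big|\approx\kappa\,\frac{|S|}N.\tag{5.3}
$$

**Proof.** Condition on the disorder outside $I$. By Lemma 4.1, the matrix with rows $\gamma_i$ has norm at most $C$. This and Hoeffding's inequality give the first two bounds. It also shows that flipping $N^{3/4}$ of the signs $\xi_j^\mu$ moves each vector $(A_{ji})_i$ by at most $CN^{-1/8}$.

Thus Lemma 2.1 applies to the left side of (5.3). By Berry–Esseen, its conditional mean is $N^{-1}\sum_{i\in S}\big(\sqrt{2\beta/\pi}\,|\gamma_i|+O(\|\gamma_i\|_\infty)\big)$. Now use Proposition 5.1(iii) and (iv). A net of polynomial size gives uniformity in $e$. ◇

### Fields with a prescribed response

For a power of two $L\le n$, split $[2^n,2^{n+1}]$ into $L$ equal intervals, the *$L$-cells of level $n$*. Let $L_n$ be the largest power of two not exceeding $n$. The $L_n$-cells are called *fine cells*.

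For an interval $S$ of sites and an array $a=(a_{j\mu})$, define
$$
h_i(S,a)=\frac{\sqrt e\,(1-\chi)}{\chi}\,\frac{|a|}{|S|}\,\sin\Big(\frac1{|a|}\sum_{j,\mu}a_{j\mu}\xi_j^\mu\xi_i^\mu\Big)\mathbf 1_{i\in S},\tag{5.4}
$$
with $h(S,0)=0$. We call $(S,a)$ *admissible of level $n$* if:

* $S\subset(2^{n-1},2^{n+1}]$ and $|a|\le n^22^{-n/2}|S|$;
* $a_{j\mu}=0$ unless $j\le\sqrt n$ and $\mu\le M(2^{n+1})$;
* $\mu\mapsto a_{j\mu}$ is constant on $[1,M(2^n)]$, and on $(M(N_-),M(N_+)]$ for each fine cell $[N_-,N_+]$ of level $n$.

**Lemma 5.4.** *Let $k=\lfloor\ln N\rfloor$. Simultaneously for all $j\le k$ and all admissible pairs,*
$$
\sum_{i\in J}A_{ji}h_i(S,a)\approx\frac{|S\cap[1,N]|}{|S|}\cdot\frac1N\sum_{\mu\le M(N)}a_{j\mu}.
$$

**Proof.** If $2^{n-1}\ge N$, both sides vanish. If $2^n\le N^{15/16}$, they are bounded by $CN^{-1/2+\delta}|a|$ and $C2^{n/2}|a|/N$. Since $|a|\le2n^22^{n/2}$, both are $O(N^{-c})$.

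In the remaining case, first fix the pair and condition on the disorder outside $I$. Put $\hat a=a/|a|$. Piecewise constancy gives $\|\hat a\|_\infty\le C\sqrt n\,2^{-n/2}$. For $i\in J$, averaging over the disorder in $I$ gives exactly
$$
\mathbb E_I\Big[\xi_j^\mu\sin\sum_{j',\mu'}\hat a_{j'\mu'}\xi_{j'}^{\mu'}\xi_i^{\mu'}\Big]=\xi_i^\mu D_\mu,
$$
where
$$
D_\mu=\tan\hat a_{j\mu}\prod_{j',\mu'}\cos\hat a_{j'\mu'}=\frac{\hat a_{j\mu}}{\sqrt e}\big(1+O(\|\hat a\|_\infty^2)\big).
$$
With $D=\operatorname{diag}(D_\mu)_{\mu\le M}$, the conditional mean of the left side is therefore
$$
\frac{\sqrt e\,(1-\chi)}\chi\,\frac{|a|}{|S|}\sum_{i\in S\cap J}(D\theta_i,\gamma_i).
$$
By Proposition 5.1(iv) and (iii), this is $\approx$ the right side. Here the errors $N^{-c}$ are multiplied by $|a|\,\|D\|$ and by $|a|\,|\operatorname{tr}D|/|S|$, and both factors are at most $Cn^3$.

We next check the hypothesis of Lemma 2.1. With overwhelming probability, the matrix $(\xi_i^\mu)_{i\in J,\,\mu\le M(4N)}$ has norm at most $C\sqrt N$. Flipping $N^{3/4}$ of the signs in $I$ then moves $(h_i)_{i\in J}$ by at most
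$$
Cn^22^{-n/2}\cdot\sqrt N\,\|\hat a\|_\infty\sqrt k\,N^{3/8}\le N^{-1/20}.
$$
It moves $(A_{ji})_i$ by at most $CN^{-1/8}$. These two vectors have norms at most $Cn^2$ and $C$. So Lemma 2.1 proves the claim for a fixed pair.

The arrays of one level lie in a space of dimension at most $\sqrt n\,(n+1)$, and both sides are Lipschitz in $a$ with constant $N^C$. A net of cardinality $\exp(\ln^CN)$ completes the proof. ◇

### The volume dependence

For a function $f:[2^n,2^{n+1}]\to\mathbb R^k$ that is continuous and affine on fine cells, put
$$
\|f\|_n^2=|f(2^n)|^2+2^n\int|f'(t)|^2dt.
$$
Then $\sup|f|\le2\|f\|_n$. Part (iii) of the next lemma is an analogue of the upper half of Strassen's law [S], and we prove it by the usual concentration argument.

**Lemma 5.5.** *There is a constant $C_1$ such that almost surely, for all $j,k\in\mathbb N$ and $\delta>0$:*

*(i) $\displaystyle\limsup_N\frac{|(X_1(N),\dots,X_k(N))|}{\sqrt{2\alpha r\ell_N}}\le1$ and $\displaystyle\limsup_N\frac{\pm X_j(N)}{\sqrt{2\alpha r\ell_N}}=1$.*

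*(ii) For large $n$, the oscillation of $X_j$ on every $L$-cell of level $n$, $L\le n$, is at most $C_1\sqrt{\ln n/L}$.*

*(iii) For large $n$ there is an $f$ as above with $\|f\|_n\le C_1\sqrt{\ln n}$ and $\max_{j\le k}|f_j(N)-X_j(N)|\le\delta$ for all $N\in[2^n,2^{n+1}]$.*

**Proof.** Fix $k\ge j$ and condition on the disorder outside $I$. We may assume that Proposition 5.1(i) and (ii) hold for all large $N$. Since $X_j(N)=m\xi_j^1+(\xi_j,v_N)+O(N^{-c})$, it suffices to study the Rademacher sums $Y_j(N)=(\xi_j,v_N)$.

On level $n$ we have $|v_N-v_{N'}|^2\le C2^{-n}|N-N'|+2^{-cn}$. In this metric, an $L$-cell has diameter at most $CL^{-1/2}$. Its entropy integral is at most $CL^{-1/2}+C\sqrt n\,2^{-cn/2}\le CL^{-1/2}$. Dudley's tail bound [V] gives
$$
\mathbb P\big(\operatorname{osc}_{\rm cell}Y_j>C(1+s)L^{-1/2}\big)\le2e^{-s^2}.\tag{5.5}
$$
There are at most $2n$ cells on level $n$, so $s=2\sqrt{\ln n}$ proves (ii).

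For the upper bound in (i), fix $L$ and a unit vector $e\in\mathbb R^k$. At an endpoint of an $L$-cell, Hoeffding's inequality bounds the probability of $(e,Y(N))>(1+\delta)\sqrt{2\alpha r\ln n}$ by $n^{-1-\delta}$. Use Borel–Cantelli for a countable dense set of $e$, then use (ii), and let $L\to\infty$.

For the lower bound take $N_l=\lceil\exp l^{1+\delta}\rceil$. The terms of $Y_j(N_l)$ with $\mu\le M(N_{l-1})$ have total variance at most $CN_{l-1}/N_l+N_l^{-c}$. This is summable, so their sum tends to zero. The remaining sums are independent. By Berry–Esseen, for large $l$ each exceeds $(1-\delta)\sqrt{2\alpha r\ln l}$ with probability at least $1/l$. Since $\ell_{N_l}\sim(1+\delta)\ln l$, Borel–Cantelli and symmetry prove (i).

For (iii), let $\Delta_l$ be the increment of $v_N$ across the $l$-th fine cell. Then $|\Delta_l|^2\le C/L_n$. For $l<l'$, the product $(\Delta_l,\Delta_{l'})$ is, up to $O(2^{-cn})$, a mixed second difference of $\alpha r\varrho(s/t)$ over a rectangle in $\{s\le t\}$. It is thus $O(L_n^{-2})$. Hence the Gram matrix of the $\Delta_l$ has norm at most $C/L_n$.

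For a real array $\eta=(\eta_j)_{j\le k}$, let $\mathcal I\eta$ be the interpolation of $N\mapsto((\eta_j,v_N))_{j\le k}$ on the fine cells. The Gram bound gives $\|\mathcal I\eta\|_n\le C|\eta|$, with $C$ independent of $k$. Therefore
$$
F(\eta)=\inf\{\|f\|_n:\ \|f-\mathcal I\eta\|_\infty\le\delta/2\}
$$
is convex and $C$-Lipschitz.

By (5.5), there is a fixed $L=L(k,\delta)$ such that, with probability at least $3/4$, all oscillations of $Y_1,\dots,Y_k$ on $L$-cells are at most $\delta/2$. The interpolation $f$ of $Y$ on these cells has $\mathbb E\|f\|_n^2\le CkL$. So the median of $F(\xi)$ is bounded in $n$. Talagrand's inequality and Borel–Cantelli give $F(\xi)\le C\sqrt{\ln n}$ for large $n$, with $C$ independent of $k$ and $\delta$. By (ii), $\mathcal I\xi$ is uniformly $o(1)$-close to $Y$. This proves (iii). ◇

### Proofs of the main results

**Proof of Theorem 1.1.** Suppose that $\|h^N\|_\infty\le c\sqrt{\ell_N/N}$ for large $N$, with $c<c_*$. By (5.2) and (5.3),
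$$
|X_j^{h^N}(N)-X_j(N)|\le(c\kappa+o(1))\sqrt{\ell_N}.
$$
Since $c\kappa<\sqrt{2\alpha r}$, Lemma 5.5(i) shows that $X_j^{h^N}(N)$ is unbounded in both directions. The exceptional null set does not depend on the fields. This proves (ii).

Now let $c>c_*$ and fix $k$. The set
$$
\{Ah:\ h\in\mathbb R^J,\ \|h\|_\infty\le c\sqrt{\ell_N/N}\}\subset\mathbb R^k
$$
is compact and convex. By (5.3), its support function equals $(c\kappa+o(1))\sqrt{\ell_N}$ uniformly on the unit sphere. By Lemma 5.5(i), it therefore contains $(u_j-X_j(N))_{j\le k}$ for large $N$. By (5.2) and Proposition 5.2, the marginal of $\Pi_u$ on $I$ can be matched up to $o(1)$.

Fix a metric for weak convergence. Let $h^N$ be the lexicographically first minimizer of the distance between $\mu_N^h$ and $\Pi_u$ over the cube $\|h\|_\infty\le c\sqrt{\ell_N/N}$. As $k$ was arbitrary, the minimum tends to zero. ◇

**Proof of Theorem 1.2.** (ii) Let $N^{-c'}$ be the error in (5.3). The terms $i\le N^{1-c'}$ contribute $o(1)$ to $\sum_ii^{-1/2}|A_{ji}|$, by the first bound of Lemma 5.3. Summation by parts in the other terms gives
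$$
\sum_{i\in J}i^{-1/2}|A_{ji}|\to2\kappa.
$$
If $|h_i|\le c\sqrt{\ell_i/i}$ for large $i$, then $|X_j^h(N)-X_j(N)|\le(2c\kappa+o(1))\sqrt{\ell_N}$. We conclude as before.

(i) Choose a random $n_0$ and random integers $k_n\uparrow\infty$ such that, for $n\ge n_0$,

* Lemma 5.5(iii) holds on level $n$ with $k=k_n$ and $\delta=1/k_n$;
* $\sum_{j\le k_n}(|u_j|+1)^2\le\ln n$.

Let $f^n$ be the function of least norm in Lemma 5.5(iii). These choices can be made measurably, and $n_0$ may be taken as large as we like.

Put $h_i=0$ for $i\le2^{n_0-1}$. We define $h$ on $S_n=(2^{n-1},2^n]$ by induction on $n\ge n_0$, keeping $|h_i|\le1$. At step $n$ the values $h_j$, $j\le k_n$, are already known. Set $g_j^n=u_j-h_j-f^n_j$ for $j\le k_n$, and $g^n_j=0$ otherwise. With $g^{n_0-1}=0$, define
$$
g(t)=g^n(t)+(2-2^{-n}t)\big(g^{n-1}(2^n)-g^n(2^n)\big),\qquad t\in[2^n,2^{n+1}].
$$
Then $g$ is continuous, $g(2^{n_0})=0$ and $\|g\|_n\le C\sqrt{\ln n}$. For each fixed $j$,
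$$
X_j(N)+h_j+g_j(N)\to u_j.\tag{5.6}
$$

For each fine cell $[N_-,N_+]$ of level $n$, put
$$
a^n_{j\mu}=\frac{N_+g_j(N_+)-N_-g_j(N_-)}{M(N_+)-M(N_-)}\qquad\text{for }M(N_-)<\mu\le M(N_+).
$$
All other entries of $a^n$ are zero. Let $h=h(S_n,a^n)$ on $S_n$. By Cauchy–Schwarz,
$$
|a^n|^2\le C\int_{2^n}^{2^{n+1}}|(tg(t))'|^2dt\le C2^n\ln n.
$$
Hence $|h_i|\le C2^{-n/2}\sqrt{\ln n}\le K\sqrt{\ell_i/i}$ on $S_n$. For large $n_0$ the pair is admissible and $|h_i|\le1$, which closes the induction.

If $N<2^n$, then $a^n_{j\mu}=0$ for all $\mu\le M(N)$. If $N\ge2^n$, then $S_n\subset[1,N]$. Summing Lemma 5.4 over the $O(\ln N)$ relevant levels thus gives
$$
\sum_{i\in J}A_{ji}h_i=\frac1N\sum_n\sum_{\mu\le M(N)}a^n_{j\mu}+o(1).
$$
The double sum telescopes. If $N$ lies in the fine cell $[N_-,N_+]$ of level $n$, the sum lies between $N_-g_j(N_-)$ and $N_+g_j(N_+)$. The right side is therefore $g_j(N)+O(\sqrt{\ln n/L_n})+o(1)$. Now (5.2) and (5.6) give $X_j^h(N)\to u_j$. ◇

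**Proof of Theorem 1.3.** (i) Take deterministic integers $1\le k_n\le\sqrt n$ that tend to infinity in steps of at most one. Let $L_n'$ be the least power of two above $k_n\ln n$. List the endpoints of the $L'_n$-cells of all levels $n\ge n_0$ as $N_0<N_1<\cdots$. Put $h_i=0$ for $i\le N_0$, and
$$
F_j(l)=N_l\big(u_j-h_j-X_j(N_l)\big),\qquad\Theta_n=C_2\,2^nk_n^{-1/2}.
$$
Suppose $S_l=(N_l,N_{l+1}]$ is on level $n$. For $j\le k_n$, let $z_j(l)$ be the point of $[-\Theta_n,\Theta_n]$ nearest to $F_j(l)-\sum_{l'<l}z_j(l')$. For other $j$ let $z_j(l)=0$. On $S_l$ use the field $h(S_l,a^l)$ with
$$
a^l_{j\mu}=\frac{z_j(l)}{M(2^n)}\,\mathbf 1_{\mu\le M(2^n)}.
$$
This recursion defines an adapted field. We have $|a^l|\le C2^{n/2}$, so the pairs are admissible for large $n_0$, and $|h_i|\le Ck_n\ell_i/\sqrt i$. The required bound holds if $k_n$ grows slowly enough and $n_0$ is large.

Fix $j$. By Lemma 5.5(i) and (ii), for a suitable constant $C_2$ we have $|F_j(l)-F_j(l-1)|\le\Theta_n/2$ for all large $l$. The residual $R_l=|F_j(l)-\sum_{l'\le l}z_j(l')|$ then satisfies $R_l\le(R_{l-1}-\Theta_n/2)_+$, so it is eventually zero. For $N\in S_l$, summing Lemma 5.4 over $O(\ln^2N)$ cells gives
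$$
\sum_{i\in J}A_{ji}h_i=\frac{F_j(l)+O(\Theta_n)}N+o(1)=u_j-h_j-X_j(N)+o(1).
$$
By (5.2), $X_j^h(N)\to u_j$.

(ii) Fix $j$ and $\delta>0$, and take $k=j$. Let $N=2^n$, $N'=N+\lfloor\delta N/\ln n\rfloor$ and $P_n=(M(N),M(N')]$. Let $\mathcal H_n$ be generated by all $\xi_i^\mu$ with $i\ne j$, and by the $\xi_j^\mu$ with $\mu\le M(N)$. The cavity measures and $h_1,\dots,h_N$ are $\mathcal H_n$-measurable. Formula (5.1) in volume $N'$ gives
$$
X_j^h(N')=Z_n+\sum_{\mu\in P_n}\xi_j^\mu v_\mu+\sum_{\mu\in P_n}\xi_j^\mu\tilde v_\mu+\sum_{N<i\le N'}A_{ji}h_i+o(1),
$$
where $Z_n$ and $\tilde v=\sqrt{\beta/N'}\sum_{j<i\le N}h_i\gamma_i$ are $\mathcal H_n$-measurable.

Since $|\tilde v|\le N^{-1/3}$ eventually, the second sum tends to zero almost surely. By (5.3), the third is at most $K\kappa\delta+o(1)$ in absolute value. The first sum, which we call $B_n$, has conditional variance $(1+o(1))\alpha r\delta/\ln n$ by Proposition 5.1(i). Berry–Esseen gives
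$$
\mathbb P\big(\pm B_n>\sqrt{\alpha r\delta}\ \big|\ \mathcal H_n\big)=n^{-1/2+o(1)}.
$$
Choose the sign to be that of $Z_n-X_j^h(N)$, which is $\mathcal H_n$-measurable. The resulting event belongs to $\mathcal H_{n+1}$. By Lévy's conditional Borel–Cantelli lemma it occurs infinitely often. Hence
$$
\limsup_n|X_j^h(N')-X_j^h(N)|\ge\sqrt{\alpha r\delta}-K\kappa\delta.
$$
This is positive for small $\delta$, so $X_j^h$ has no finite limit. ◇

**Remark.** The traditional order of limits, with the strength sent to zero after $N\to\infty$, also gives almost sure convergence for suitable fields. Fix $\varsigma\in\{-1,1\}^{\mathbb N}$ and run the construction in (i) with $F_j(l)=\varsigma_jN_l\ell_{N_l}$, whose increments are $o(\Theta_n)$. The response is then $\varsigma_j\ell_N+o(1)$. By (5.2) and Lemma 5.5(i), almost surely $\mu_N^{\lambda h}\to\delta_\varsigma$ for every $\lambda>0$.

**Proof of Corollary 1.4.** Let $h_i''=K'\xi_i^1\sqrt{\ln(i+1)/i}$. Let $h'$ be the field of Theorem 1.2 for the target $u-h''$, and put $h=h'+h''$. For fixed $k$, the vector $\sum_{i\in J}h_i''\gamma_i$ is independent of $\theta_j$ and has norm $O(\ln N)$. Hence $\sum_iA_{ji}h_i''\approx0$, and $\mu_N^h\to\Pi_u$ by (5.2). It remains to show that the conditioning event has $\bar\mu_N^h$-probability tending to one.

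We use the known localization of the overlap ([BGP, BG1]; see also [B], Chapter 12). For $\beta>1$, $\rho>0$ and $\alpha$ small, almost surely for large $N$, the $2M$ balls of radius $\rho$ around the points $\pm m^*e^\mu$ carry all but $e^{-cN}$ of the $\bar\mu_N^0$-distribution of $m_N$. Since $\|h\|_1=o(N)$, this remains true in the field $h$.

By the proof of Lemma 3.1(iv), the zero-field weights of these balls are proportional, up to factors $1+o(1)$, to the total masses of (3.1) recentred at the corresponding points. The logarithms of these masses are identically distributed, convex and $C\sqrt N$-Lipschitz functions of $\xi$. By Talagrand's inequality they eventually differ by at most $C\sqrt{N\ln N}$.

By (3.2) and Lemma 4.1, the field adds $\beta(h,s^{\mu,\pm})+O(1+|h|^2)$ to the logarithm of a weight, where $s^{\mu,\pm}$ is the vector of magnetizations for that ball. We have $|h|^2=O(\ln^2N)$ and $\|h'\|_1=O(\sqrt{N\ell_N})$. Proposition 5.1(iii), symmetry and summation by parts give, uniformly in $\mu$,
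$$
(h'',s^{\mu,\pm})=2K'(\pm m\delta_{\mu1}+o(1))\sqrt{N\ln N}.
$$
For large $K'$, the ball around $m^*e^1$ thus outweighs each of the others by a factor of at least $e^{\sqrt{N\ln N}}$. ◇

## 6. The cavity computation and the replica symmetric constants

We now prove Proposition 5.1, using only Sections 2 to 4. The scheme is the cavity method of [PST, T1, BG]. We give the argument because we need polynomial errors, two volumes at once, and the size of the vectors $\gamma_i$. All quantities below are bounded by a power of $N$, so relations $\approx$ may be integrated.

In this section $b$ and $\Gamma$ denote the mean and covariance of $x$. Put $U=\operatorname{tr}\Gamma/N$ and $W=\operatorname{tr}\Gamma^2/N$. A superscript $i$ means that the site $i$ has also been removed.

**Step 1: adding one site.** Given $\sigma_i=\pm1$, the law of $x$ is the tilt by $\pm\theta_i$ of its law without the site $i$. With $\Delta=\frac12(b^i(\theta_i)-b^i(-\theta_i))$ we therefore have
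$$
\operatorname{artanh}s_i=\frac12\int_{-1}^1(\theta_i,b^i(\lambda\theta_i))\,d\lambda,\qquad b=\sum_\pm\frac{1\pm s_i}2\,b^i(\pm\theta_i),
$$
$$
\gamma_i=(1-s_i^2)\Delta,\qquad\Gamma=\sum_\pm\frac{1\pm s_i}2\,\Gamma^i(\pm\theta_i)+(1-s_i^2)\Delta\Delta^T.
$$
Lemma 4.1 gives $|b-b^i|\le C$ and $\|\Gamma-\Gamma^i\|_{HS}\le C$. So removing the site changes $\bar m$, $v$ and the normalized traces by $O(N^{-1/2})$. By (4.2),
$$
\Delta\approx\Gamma^i\theta_i,\qquad b\approx b^i+s_i\Gamma^i\theta_i,\qquad\Gamma^i(\pm\theta_i)\theta_i\approx\Gamma^i\theta_i.
$$
The matrix $\Gamma^i$ is independent of $\theta_i$. The Hoeffding and Hanson–Wright inequalities then yield
$$
s_i\approx\tanh\beta\big(\xi_i^1\bar m^i+(\xi_i,v^i)\big),\qquad(\xi_i,v)\approx(\xi_i,v^i)+s_iU,\tag{6.1}
$$
$$
\|\gamma_i\|_\infty\approx0,\quad\beta|\gamma_i|^2\approx\chi_i^2W,\quad(D\theta_i,\gamma_i)\approx\chi_i\frac{\operatorname{tr}D\Gamma}N,\quad(\Gamma\theta_i,\gamma_i)\approx W\chi_i(1+U\chi_i).\tag{6.2}
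$$

**Step 2: self-averaging.** If two realizations in $\mathcal G$ differ at $n$ sites, the gradients of their potentials differ by at most $C\sqrt n$ everywhere. The mean of $w$ is $(b,\sqrt\alpha s)$. By Lemma 4.1, $b$ and $s$ change by at most $C\sqrt n$.

Lemma 2.1, with the vectors $\xi_i$ as variables, shows that each of
$$
\bar m,\quad v_\mu,\quad\sum_{\mu\le M'}v_\mu^2,\quad(v_N,v_{N'}),\quad\frac1N\sum_{i\in S}\chi_i,\quad\frac1N\sum_{i\in J}\chi_i^2,\quad\frac1N\sum_{i\in S}\xi_i^\mu s_i
$$
is $\approx$ its expectation. For $\mu\ge2$, the symmetry $\xi^\mu\to-\xi^\mu$ gives $\mathbb Ev_\mu=\mathbb E\xi_i^\mu s_i=0$. In particular $\|v\|_\infty\approx0$.

**Step 3: integration by parts.** Integrate by parts in $x$ in (3.1), with a smooth cutoff near the boundary of the ball. By Lemma 3.1(ii), up to errors $e^{-cN}$,
$$
b=\sum_{i\in J}s_i\theta_i,\qquad\Gamma=1+\sum_{i\in J}\theta_i\gamma_i^T.\tag{6.3}
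$$
Put $\bar\chi=N^{-1}\sum\chi_i$ and $\bar\psi=N^{-1}\sum\chi_i^2$. Multiply the second identity by $D$ or by $\Gamma$, take traces, and use (6.2). This gives
$$
(1-\bar\chi)\frac{\operatorname{tr}D\Gamma}N\approx\frac{\operatorname{tr}D}N,\qquad W(1-\bar\chi-U\bar\psi)\approx U.\tag{6.4}
$$
Since $0\le U\le C$, the choice $D=1$ shows that $1-\bar\chi\ge c$ and $U\approx\alpha/(1-\bar\chi)$.

**Step 4: the fixed point equations.** Let primes refer to the volume $N'\in[N,2N]$. Put $\tilde m=\mathbb E\bar m$, $T=\mathbb E|v|^2$ and $R=\mathbb E(v,v')$. Let $(Y,Y')$ be a centred Gaussian pair with variances $T,T'$ and covariance $R$.

Condition on all sites but $i$. By Step 2 and Lindeberg's replacement argument, the pair $\xi_i^1\big((\xi_i,v^i),(\xi_i,v'^i)\big)$ may be replaced by $(Y,Y')$, with error $N^{-c}$, in expectations of smooth functions whose derivatives grow at most linearly. Here $v^i=v$ if $i>N$.

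By (6.3), $\bar m\approx N^{-1}\sum_i\xi_i^1s_i$ and $(v,v')\approx N'^{-1}\sum_is_i'(\xi_i,v)$. Insert (6.1), noting that the term $s_iU$ occurs only for $i\le N$. With $\tilde\chi=\beta E\cosh^{-2}\beta(\tilde m+Y)\approx\bar\chi$, Gaussian integration by parts gives
$$
\tilde m\approx E\tanh\beta(\tilde m+Y),
$$
$$
(1-\tilde\chi')R\approx\frac N{N'}\,\frac\alpha{1-\tilde\chi}\,E\big[\tanh\beta(\tilde m+Y)\tanh\beta(\tilde m'+Y')\big].\tag{6.5}
$$

For $N'=N$, this says that $(\tilde m,T)$ is moved by at most $N^{-c}$ under the map
$$
\Phi(a,T)=\Big(E\tanh\beta(a+\sqrt Tg),\ \frac{\alpha\tilde q}{(1-\beta+\beta\tilde q)^2}\Big),\qquad\tilde q=E\tanh^2\beta(a+\sqrt Tg).
$$
In a neighbourhood of $(m^*,0)$ in $\{T\ge0\}$ that depends only on $\beta$, we have
$$
|\partial_a\Phi_1|\le1-\epsilon,\qquad|\partial_T\Phi_1|\le C(\beta),\qquad|\nabla\Phi_2|\le C(\beta)\alpha.
$$
Moreover $\Phi$ moves $(m^*,0)$ by $O(\alpha)$. For small $\alpha$ it is thus a contraction of a fixed neighbourhood into itself, in the norm $|a|+2C(\beta)|T|$. Its fixed point is the replica symmetric solution $(m,\alpha r)$, and $\Lambda\to1$ as $\alpha\to0$.

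By Lemma 3.1(ii), $(\tilde m,T)$ lies in this neighbourhood. Hence $\tilde m\approx m$ and $T\approx\alpha r$, and then $\bar\chi\approx\chi$ and $\bar\psi\approx\psi$. Parts (i) and (iii) follow from Step 2 and the exchangeability of the sites and of the patterns $\mu\ge2$. From (6.4) we get
$$
W\approx\frac\alpha{(1-\chi)^2\Lambda},
$$
and part (iv) follows from (6.2) and (6.4).

Finally, let $\varphi(\varrho)=q^{-1}E[\tanh\beta(m+Y)\tanh\beta(m+Y')]$, where now $Y,Y'$ have variance $\alpha r$ and correlation $\varrho$. By Gaussian integration by parts, $\varphi$ is smooth on $[-1,1]$, with $\varphi(1)=1$ and $0\le\varphi'\le\alpha r\psi/q=1-\Lambda$. So for $t\in[\frac12,1]$ the equation $\varrho=t\varphi(\varrho)$ has a unique solution $\varrho(t)$. It is smooth in $t$, and $\varrho(1)=1$. By (6.5), $R/\alpha r$ solves this contracting equation with $t=N/N'$ up to an error $N^{-c}$. This proves (ii). ◇

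## References

[ABC] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, "Free energy of the Hopfield model", arXiv:2611.03306 (2026).

[AGS] D.J. Amit, H. Gutfreund and H. Sompolinsky, "Statistical mechanics of neural networks near saturation", Ann. Phys. **173** (1987).

[AW] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions", Commun. Math. Phys. **130** (1990).

[B] A. Bovier, *Statistical Mechanics of Disordered Systems*, Cambridge University Press (2006).

[BEN] A. Bovier, A.C.D. van Enter and B. Niederhauser, "Stochastic symmetry-breaking in a Gaussian Hopfield model", arXiv:cond-mat/9807086 (1998).

[BG] A. Bovier and V. Gayrard, "Metastates in the Hopfield model in the replica symmetric regime", arXiv:cond-mat/9706080 (1997).

[BG1] A. Bovier and V. Gayrard, "The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution", Probab. Theory Relat. Fields **107** (1997).

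[BGL] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).

[BGP] A. Bovier, V. Gayrard and P. Picco, "Gibbs states of the Hopfield model with extensively many patterns", J. Stat. Phys. **79** (1995).

[F] M. Fathi, "Stein kernels and moment maps", arXiv:1804.04699 (2018).

[HS] B. Helffer and J. Sjöstrand, "On the correlation for Kac-like models in the convex case", J. Stat. Phys. **74** (1994).

[K] C. Külske, "Metastates in disordered mean-field models: random field and Hopfield models", J. Stat. Phys. **88** (1997).

[L] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society (2001).

[MG] L. Mackey and J. Gorham, "Multivariate Stein factors for a class of strongly log-concave distributions", arXiv:1512.07392 (2015).

[NS] C.M. Newman and D.L. Stein, "Spatial inhomogeneity and thermodynamic chaos", Phys. Rev. Lett. **76** (1996).

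[PST] L. Pastur, M. Shcherbina and B. Tirozzi, "The replica-symmetric solution without replica trick for the Hopfield model", J. Stat. Phys. **74** (1994).

[RV] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration", Electron. Commun. Probab. **18** (2013).

[S] V. Strassen, "An invariance principle for the law of the iterated logarithm", Z. Wahrsch. Verw. Gebiete **3** (1964).

[T1] M. Talagrand, "Rigorous results for the Hopfield model with many patterns", Probab. Theory Relat. Fields **110** (1998).

[T2] M. Talagrand, "Exponential inequalities and convergence of moments in the replica-symmetric regime of the Hopfield model", Ann. Probab. **28** (2000).

[T3] M. Talagrand, *Mean Field Models for Spin Glasses*, Volumes I and II, Springer (2011).

[V] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
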